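# A Dichotomy for Existential Interpretability Queries, and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

The logic FOIL lets users write their own interpretability queries. Its existential fragment ∃FOIL⁺ can ask for several sufficient reasons that are related in a prescribed way. Over decision trees and ordered binary decision diagrams, some of these queries are easy and others are NP-hard. We ask whether one can tell from the query which is the case.

For negation-free queries one can: each is either solvable in linear time or NP-complete, and a decidable criterion separates the two cases. With negation, every nonempty language in NP is polynomial-time equivalent to the evaluation of some query. Hence, unless P = NP, the full fragment has no dichotomy and tractability is undecidable. Under the same assumption, no finite set of its queries characterizes the classes of models over which ∃FOIL⁺ is tractable. This refutes a published characterization by two queries, which we replace with one indexed by graphs.

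## 1 Introduction

**Context.** The cost of explaining a classifier is usually studied one notion of explanation at a time [5]. A declarative language changes the situation, since a user can write a query that nobody has analyzed. Arenas, Baez, Barceló, Pérez and Subercaseaux [1] introduced such a language, FOIL, together with its fragment ∃FOIL⁺. They proved that purely existential queries are tractable over decision trees and ordered binary decision diagrams (OBDDs), and that two particular queries of ∃FOIL⁺ are NP-hard over them. They also stated that these two queries determine, for every class of models, whether the whole fragment is tractable.

Later work found FOIL queries that are hard for each level of the polynomial hierarchy over decision trees [2, 3], and designed a language whose evaluation lies in the Boolean hierarchy [2]. These results locate the hardest queries of a language. To our knowledge, the individual queries of ∃FOIL⁺ have not been classified.

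**Our question.** Suppose that a bank approves two applicants and owes each of them a sufficient reason. It would rather not tell one that she was approved for being married and the other that he was approved for being single. Whether two non-contradictory reasons exist is a short query in ∃FOIL⁺. A system that receives it must choose between a direct algorithm and a SAT solver. *Can the complexity of a query be determined from the query itself?*

**Theoretical contributions.** The answer depends on negation.

***Arbitrary queries.*** Every nonempty language in NP is equivalent, under many-one reductions, to evaluating a fixed ∃FOIL⁺ query over decision trees or OBDDs (Theorem 1). The closest precedent is the theorem of Feder and Vardi [7] that monotone monadic SNP with inequality has the full computational power of NP. We borrow their idea of making incomplete structures harmless, and implement it with a variant of the reduction to minimal unsatisfiability of Papadimitriou and Wolfe [10].

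***Negation-free queries.*** Each such query is either solvable in linear time or NP-complete, and one can decide which (Theorem 3). Conjunction and disjunction may be used freely, and positive and negative explanations may be mixed. Hardness is always certified by two models of bounded dimension. For the bank's query, two features suffice. The proof adapts the minimization of unions of conjunctive queries [6, 11]. The new difficulty is that a classifier labels every instance, so a fact cannot be removed without creating another.

***Tests for classes of models.*** Unless P = NP, the characterization in [1, Theorem 2] is false, and no finite list of queries from the fragment repairs it (Theorem 2). We give an infinite list that works (Theorem 4). It shows that the conclusion drawn in [1] for perceptrons remains true.

## 2 A Logic for Existential Queries

**Background.** A *model* of dimension $n$ is a function $\mathcal M:\{0,1\}^n\to\{0,1\}$. A *partial instance* is a tuple in $\{0,1,\bot\}^n$. We write $u\subseteq v$ if $v$ agrees with $u$ wherever $u$ is defined.

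We also call a partial instance a *cube*, and call its completions its *points*. The words "contains", "inside" and "meets" refer to sets of points, so $u\subseteq v$ says that $v$ lies inside $u$. Two cubes meet unless they give opposite values to some feature. This yields the *Helly property*: cubes that meet pairwise have a common point. A cube has *sign* $\varepsilon\in\{0,1\}$ if $\mathcal M$ equals $\varepsilon$ on all its points. A cube without a sign is *mixed*.

**Models.** A free binary decision diagram (FBDD) tests each feature at most once on every path. An OBDD is an FBDD whose tests follow one fixed order, and a decision tree is an FBDD that is a tree. A class of models is *standard* if it consists of FBDDs and includes all ordered decision trees. Decision trees, OBDDs and FBDDs are standard classes. In an FBDD, a graph search finds the sign of a cube in linear time.

**The logic ∃FOIL⁺.** Variables range over partial instances. Besides $x=y$ and $x\subseteq y$, there are four kinds of atoms:

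- $\mathrm{Full}(x)$: no feature of $x$ is undefined.
- $\mathrm{AllPos}(x)$: $x$ has sign 1.
- $\mathrm{AllNeg}(x)$: $x$ has sign 0.
- $\mathrm{Pos}(x)$: $x$ is full and has sign 1.

Queries are built from atoms and negated atoms with $\wedge$, $\vee$ and $\exists$. A query is *negation-free* if no atom is negated.

**Evaluation problem.** Fix a query $\varphi(x_1,\dots,x_\ell)$ and a class $\mathcal C$. An *input* of $\mathrm{Eval}(\varphi,\mathcal C)$ is a model $\mathcal M\in\mathcal C$ together with partial instances $e_1,\dots,e_\ell$, the *parameters*. The question is whether $\mathcal M\models\varphi(e_1,\dots,e_\ell)$. For a standard class this problem is in NP.

## 3 Expressing Relations between Explanations

**Compatible reasons.** As in [2], let $\mathrm{Cons}(u,v)=\exists w\,(u\subseteq w\wedge v\subseteq w)$, which says that $u$ and $v$ meet. The bank's query is
$$\mathrm{Compat}(x,y)=\exists u\,\exists v\,\big(u\subseteq x\wedge v\subseteq y\wedge \mathrm{AllPos}(u)\wedge \mathrm{AllPos}(v)\wedge \mathrm{Cons}(u,v)\big).$$

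**Graph queries.** A graph $H$ on $\{1,\dots,k\}$ can prescribe which of $k$ reasons must be compatible:
$$Q^1_H(\bar y,\bar z)=\exists u_1\cdots\exists u_k\Big[\bigwedge_{j}\big(\mathrm{AllPos}(u_j)\wedge \mathrm{Cons}(u_j,y_j)\wedge \mathrm{Cons}(u_j,z_j)\big)\wedge\bigwedge_{jl\in E(H)}\mathrm{Cons}(u_j,u_l)\Big].$$
The query $Q^0_H$ has AllNeg in place of AllPos. The queries PartialAllPos and PartialAllNeg of [1] are the one-vertex cases, with one more parameter $x$ and the conjunct $x\subseteq u_1$.

## 4 Limits to Classification

### 4.1 Every problem in NP is a query

**Theorem 1.** *For every nonempty language $L\in\mathrm{NP}$ there is a query $\varphi$ in ∃FOIL⁺ such that, for every standard class $\mathcal C$, the problems $L$ and $\mathrm{Eval}(\varphi,\mathcal C)$ are polynomial-time many-one equivalent. The query can be computed from a polynomially clocked machine for $L$, and it negates only subsumption atoms.*

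The query reads the negative instances of a model as the clauses of a propositional formula. Negated atoms let it detect malformed clauses, in which case it accepts. It does not check that clauses are present, so we arrange that a formula with a missing clause is always satisfiable.

**Corollary 1.** *Assume $\mathrm P\ne\mathrm{NP}$, and let $\mathcal C$ be standard. Some query in ∃FOIL⁺ is neither in P nor NP-complete over $\mathcal C$, and it is undecidable whether a given query is in P over $\mathcal C$.*

### 4.2 No finite test for a class of models

**Theorem 2.** *For every finite set $\Phi$ of queries in ∃FOIL⁺, there is a class of ordered decision trees over which all queries in $\Phi$ are in P, while $Q^1_H$ is NP-complete for some complete graph $H$. For $\Phi=\{\mathrm{PartialAllPos},\mathrm{PartialAllNeg}\}$, one can take $H$ to be a single edge.*

Thus [1, Theorem 2] fails unless P = NP. The algorithm in its proof fixes the quantified variables one after another. However, two variables that must satisfy AllPos and have a common upper bound cannot in general be chosen separately.

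## 5 Exact Classifications

### 5.1 A dichotomy for negation-free queries

The *type* of a feature $i$ in an input is the tuple $(e_1[i],\dots,e_\ell[i])$. Let $\Sigma$ be the set of types that occur. A cube is *uniform* if it gives equal values to features of equal type, so uniform cubes correspond to elements of $\{0,1,\bot\}^\Sigma$.

The *profile* of the input records $\Sigma$ and, for each uniform cube, whether it has sign 0, has sign 1, or is mixed. A query is *coarse* if its answer depends only on the profile.

**Theorem 3.** *Let $\varphi$ be negation-free and let $\mathcal C$ be standard. If $\varphi$ is coarse, then $\mathrm{Eval}(\varphi,\mathcal C)$ is solvable in linear time. Otherwise it is NP-complete. Whether $\varphi$ is coarse is decidable.*

For example, take the parameters $00$ and $11$. The uniform cubes are $00$, $11$ and $\bot\bot$. The models with positive instances $\{00,11\}$ and $\{00,01,11\}$ have the same profile, and only the second satisfies $\mathrm{Compat}(00,11)$. So the bank's query is NP-complete.

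The theorem also covers negated sign atoms, because
$$\neg\mathrm{AllPos}(v)\equiv\exists w\,(v\subseteq w\wedge\mathrm{AllNeg}(w)),\tag{1}$$
and symmetrically for AllNeg.

### 5.2 An infinite test for a class of models

**Theorem 4.** *For every class $\mathcal C$ of models, all queries in ∃FOIL⁺ are in P over $\mathcal C$ if and only if $Q_H^0$ and $Q_H^1$ are in P over $\mathcal C$ for every graph $H$.*

This gives a valid proof of the following statement from [1]. A perceptron accepts $e$ when $w\cdot e\ge t$, for given rational weights $w$ and threshold $t$.

**Corollary 2.** *Every query in ∃FOIL⁺ is in P over perceptrons.*

## 6 Final Remarks and Future Work

For a negation-free query, a system can decide in advance whether a fixed number of sign computations will answer it. If not, the query is NP-complete. Once subsumption may be negated, no algorithm recognizes the tractable queries unless P = NP.

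Three questions remain. We do not know whether the dichotomy survives when $x\neq y$ is the only negated atom allowed. Our test for coarseness is an exhaustive search, and the complexity of that decision problem is open. Finally, Theorem 2 leaves open whether finitely many FOIL queries with quantifier alternation could certify the tractability of ∃FOIL⁺.

# Appendix

**Organization.** Section A establishes a normal form and derives Theorem 4 and Corollary 2. Section B, which is independent of it, proves Theorem 1 and Corollary 1. Sections C and D use the normal form to prove Theorems 2 and 3.

## A Proof of Theorem 4 and Corollary 2

A *pattern* over a set $\Sigma$ of types is a finite graph in which every vertex carries a sign and a set of uniform cubes, its *targets*. A *realization* in an input assigns to each vertex a cube of its sign, so that adjacent vertices receive cubes that meet and each cube meets the targets of its vertex.

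**Lemma 1.** *Let $\varphi$ be negation-free, with $k$ occurrences of Pos, AllPos and AllNeg in total. For each $\Sigma$ there is a finite set of patterns with at most $k$ vertices such that an input with type set $\Sigma$ satisfies $\varphi$ if and only if it realizes one of them.*

*Proof.* It suffices to treat an existentially quantified conjunction of atoms. Replace each equality by two subsumptions, and Pos by Full and AllPos. Whether the subsumption and Full atoms are jointly satisfiable is checked feature by feature, so it depends only on $\Sigma$. If they are not, take the empty set of patterns. Assume that they are.

A *term* is a variable or a parameter. Let $\le$ be the least preorder on terms that includes the subsumption atoms and in which $v\le w$ implies $w\le v$ whenever $\mathrm{Full}(v)$ is an atom. Every solution respects $\le$.

Let $t_1,t_2,\dots$ be the arguments of the sign atoms. The pattern has a vertex $j$ for each of them, with the corresponding sign and the following constraints.

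- Vertices $j$ and $l$ are adjacent if $t_j$ and $t_l$ have a common upper bound.
- A parameter $e$ is a target of $j$ if $e$ and $t_j$ have a common upper bound.
- If $t_j\le e$ for a parameter $e$, then the completion of $e$ by zeros and its completion by ones are targets of $j$. Meeting both means containing $e$.

A solution of the conjunction realizes this pattern. Conversely, let $(u_j)$ be a realization. Consider a maximal equivalence class $w$ of $\le$ that has no parameter. The cubes $u_j$ with $t_j\le w$ and the parameters below $w$ meet pairwise, so they have a common point $a_w$. Assign to each term $v$ the smallest cube containing all parameters $e\ge v$ and all points $a_w$ with $w\ge v$.

This assignment respects $\le$ and gives each parameter its own value. The value of $t_j$ lies inside $u_j$, so it has the required sign. If $\mathrm{Full}(v)$ is an atom, then the class of $v$ is maximal, and its value is a point $a_w$ or a full parameter. ∎

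**Lemma 2.** *For each $\varphi$ in ∃FOIL⁺ there are a constant $k$ and a polynomial-time algorithm that evaluates $\varphi$ on any model, given an oracle for the queries $Q^\varepsilon_H$ on that model with $|V(H)|\le k$. If $\varphi$ is negation-free, the $k$ of Lemma 1 suffices.*

*Proof.* First let $\varphi$ be negation-free, and test its patterns one connected component at a time. A component with both signs has no realization. In any other component, let $y_j$ be 0 wherever some target of $j$ is 0, and let $z_j$ be 1 wherever some target of $j$ is 1. Leave both undefined elsewhere. A cube meets all targets of $j$ exactly when it meets $y_j$ and $z_j$, so one oracle call decides the component.

For a general query, use (1), replace $\neg\mathrm{Pos}(v)$ by $\neg\mathrm{Full}(v)\vee\mathrm{AllNeg}(v)$, and replace $v\ne w$ by $v\not\subseteq w\vee w\not\subseteq v$. Let $[i,b]$ be the cube that gives value $b$ to feature $i$ and is otherwise undefined. Then:

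- $\neg\mathrm{Full}(v)$ holds if and only if $\mathrm{Cons}(v,[i,0])\wedge\mathrm{Cons}(v,[i,1])$ holds for some $i$.
- $v\not\subseteq w$ holds if and only if $[i,b]\subseteq v\wedge\mathrm{Cons}(w,[i,1-b])$ holds for some $i$ and $b$.

Try the polynomially many choices of $i$ and $b$ for the negated atoms. Each choice gives an input of one fixed negation-free query with additional parameters. ∎

Theorem 4 follows from Lemma 2 and the fact that the graph queries belong to ∃FOIL⁺.

*Proof of Corollary 2.* After flipping features, all weights are nonnegative. Consider $Q_H^1$. Let $u_j$ be undefined where $y_j$ or $z_j$ is 0, and equal to 1 elsewhere. These cubes meet each other, and $u_j$ meets $y_j$ and $z_j$. Any cube that meets $y_j$ and $z_j$ has a point that is coordinatewise at most the least point of $u_j$. Hence the query holds exactly when the least point of every $u_j$ is positive. The query $Q_H^0$ is symmetric, so Theorem 4 applies. ∎

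## B Proof of Theorem 1 and Corollary 1

We pass through satisfiability problems whose instances obey universal rules.

A *format* consists of a width $h$, a finite set of *kinds*, and a finite set of *rules*. Each kind has a clause over the positions $1,\dots,h$, in which every position occurs at most once. A *row* is a kind together with a tuple of $h$ distinct propositional variables. It stands for the clause of its kind applied to that tuple. A *table* is a finite set of rows, read as their conjunction.

A rule is a universal sentence about rows, built from the atoms "$\rho$ has kind $\sigma$" and $\rho[a]=\rho'[b]$. A table is *legal* if it satisfies the rules. Deleting rows preserves legality. We require a constant $D$ such that no variable occurs in more than $D$ rows of a legal table.

### B.1 From formats to queries

**Lemma 3.** *For every format there is a query $\varphi$, negating only subsumption atoms, such that for every standard $\mathcal C$ the problem $\mathrm{Eval}(\varphi,\mathcal C)$ is polynomial-time many-one equivalent to satisfiability of legal tables.*

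*Proof.* Fix $Dh$ colors. A *shape* $\theta$ is a kind together with an injective map $a\mapsto\theta(a)$ from positions to colors. Put $\beta(\theta,a)=1$ if position $a$ occurs positively in the clause of that kind, and $\beta(\theta,a)=0$ otherwise.

A *zone* is a color or a shape. The query has two free variables $0_Z$ and $1_Z$ for each zone $Z$. We use the formula $\mathrm{Def}(u)=\exists v\,(u\not\subseteq v)$, which says that $u$ defines some feature.

We list four conditions on inputs. For each we give an existential formula that expresses its failure, provided the earlier conditions hold.

**(W1)** *For each zone $Z$, the parameters $0_Z$ and $1_Z$ are defined on the same nonempty set of features and are opposite there. These sets partition the features.*

This fails exactly when one of the following holds:

- For some $Z$ and $b$, there is $u$ with $\mathrm{Def}(u)\wedge u\subseteq b_Z\wedge\mathrm{Cons}(u,(1-b)_Z)$.
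- For some $Z$, we have $0_Z=1_Z$.
- For some $Z\ne Z'$ and $b,b'$, there is $u$ with $\mathrm{Def}(u)\wedge u\subseteq b_Z\wedge u\subseteq b'_{Z'}$.
- There are $u,v$ with $u\subseteq v$, $v\not\subseteq u$, and $0_Z\subseteq u$ for all $Z$.

Under (W1) we identify a zone with its set of features. Flipping the values of a feature throughout an input does not affect any query, so we may assume that $b_Z$ equals $b$ on $Z$.

**(W2)** *Every negative instance $e$ has a shape $\theta$, in the following sense. It equals 1 on the zone $\theta$. It equals 0 on all other shape zones and on all colors not used by $\theta$. For every position $a$, the set*
$$e\langle a\rangle=\{i\in\theta(a): e[i]\ne\beta(\theta,a)\}$$
*is nonempty.*

Negative instances are defined by $\mathrm{Full}(e)\wedge\mathrm{AllNeg}(e)$. Having a given shape is a Boolean combination of atoms $b_Z\subseteq e$. So failure of (W2) is existential.

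**(W3)** *For negative instances $e,e'$, any two sets $e\langle a\rangle$ and $e'\langle a'\rangle$ are equal or disjoint.*

The statement "some feature of $Z$ has value $b$ in $e$ and value $b'$ in $e'$" is expressed by
$$\begin{aligned}
&\exists u\,(u\subseteq b_Z\wedge u\subseteq e\wedge u\not\subseteq e') &&\text{if } b\ne b',\\
&\exists u\,(u\subseteq b_Z\wedge u\subseteq e\wedge u\subseteq e'\wedge\mathrm{Def}(u)) &&\text{if } b=b'.
\end{aligned}$$
After a case distinction on the two shapes, both "the sets intersect" and "the sets differ" are therefore existential. So is failure of (W3).

Under (W3), regard the sets $e\langle a\rangle$ as propositional variables. Each negative instance then codes a row, and distinct instances code distinct rows. Let $T$ be the resulting table.

**(W4)** *The table $T$ is legal.*

Equality of variables now means intersection, so equality and inequality are both existential. Hence the negation of each rule is existential.

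The query $\varphi$ is the disjunction of the four failure formulas and
$$\exists z\Big[\mathrm{Full}(z)\wedge\bigwedge_\theta 0_\theta\subseteq z\wedge\bigwedge_\theta\exists u\Big(u\subseteq z\wedge\mathrm{AllPos}(u)\wedge\bigwedge_{e\in A_\theta}\mathrm{Cons}(u,e)\Big)\Big].\tag{2}$$
Here $A_\theta$ consists of $1_\theta$, the parameter $\beta(\theta,a)_{\theta(a)}$ for each position $a$ occurring in the clause, and both parameters of every remaining color.

Assume (W1)–(W4). Given $z$ and $\theta$, the smallest admissible cube $u$ is obtained from $z$ by erasing the values that conflict with $A_\theta$. A negative instance $e$ lies in this cube exactly when it has shape $\theta$ and, for each position $a$ in the clause, $z$ differs from $\beta(\theta,a)$ throughout $e\langle a\rangle$. Thus (2) asks for a $z$ such that every row has a literal made true by at least one feature of its variable.

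A variable with two or more features can be given both values, which satisfies every clause mentioning it. So (2) holds if and only if $T'$ is satisfiable, where $T'$ is obtained from $T$ by deleting the rows whose clauses mention such a variable. The table $T'$ is legal.

*From evaluation to tables.* Check (W1), and count the negative instances, which takes polynomial time for an FBDD. If there are more than $Dn$, then some condition fails. Otherwise list them, by fixing features one at a time and counting, and check (W2)–(W4) directly. Output the empty table if a condition fails, and $T'$ otherwise.

*From tables to evaluation.* Greedily color the variables so that those in a common row get distinct colors. Create one feature for each variable, in the zone of its color. Add one feature for each shape and one for each unused color. Take the model whose negative instances are exactly the codes of the rows. The prefix tree of these codes gives an ordered decision tree of polynomial size. Conditions (W1)–(W4) hold, and $T'$ is the given table. ∎

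### B.2 From NP to formats

A *queue machine* is a nondeterministic finite-state machine that in each step removes the first symbol of a queue and appends one symbol.

Let $L\subseteq\{0,1\}^*$ be in NP. Take a polynomial-time one-tape machine that guesses a certificate of fixed length and then runs an oblivious verifier [4]. Its head movements and halting time do not depend on its guesses. Simulate it by a queue machine that starts with the queue $\#w\square^s$, keeps the tape in the queue, and uses a fixed number of rotations per step. If the simulated machine accepts or runs out of tape, the queue machine continues forever. If it rejects, the queue machine has no further move. All rejecting runs on the same queue stop at the same step.

Let Run be the problem of deciding, given $w$ and unary $s,m\ge1$, whether there is a run of $m$ steps on $\#w\square^s$. For nonempty $L$, this problem is many-one equivalent to $L$. In one direction, take $s$ and $m$ polynomially large. In the other, follow any one run. If it lasts $m$ steps, output a fixed member of $L$. Otherwise it has rejected, so the tape was long enough and all rejecting runs are too short. In that case output $w$.

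**Lemma 4.** *There is a format for which satisfiability of legal tables is polynomial-time many-one equivalent to Run.*

*Proof.* Code states and symbols by $d$ bits. The positions of a row form four *ports*, called left, right, down and up, each with $d$ data bits. The left port has two further positions $t,r$, and the right port has two corresponding positions $t',r'$.

The *labels* are $\#,0,1,\square,\mathsf{first},\mathsf{work}$. Each label $\lambda$ has a relation $\Delta_\lambda$ on the $4d$ data bits. For $\lambda\in\{\#,0,1,\square\}$, it says that the up port holds $\lambda$ and the right port holds the initial state. For the other two labels, it says that the machine can move from the left state to the right state, removing the down symbol and appending the up symbol.

The kinds with label $\lambda$ have the following clauses.

- For each $\alpha\in\{0,1\}^{4d}$ there is a *test*. It is $(\text{data}\ne\alpha)\vee t'$ if $\alpha\notin\Delta_\lambda$, and $(\text{data}\ne\alpha)\vee t'\vee\neg t$ if $\alpha\in\Delta_\lambda$.
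- There is a *link* $\neg r\vee\neg t'\vee r'$. For $\lambda=\#$, the literal $\neg r$ is omitted.
- For $\lambda=\#$ only, there is a *stop* $\neg r$.

A *cell* of a table is a pair consisting of the label and the tuple of some row. Write $a\to b$ if the right port of cell $a$ equals the left port of cell $b$. Write $a\uparrow b$ if the up port of $a$ equals the down port of $b$. The rules are:

1. If two distinct cells share a variable, it occupies corresponding positions of opposite ports, and these two ports are equal.
2. At most one cell, the *origin*, has label $\#$. At most one cell has label $\mathsf{first}$. If both exist, then the origin is related to the latter by $\uparrow$.
3. If $a\uparrow b$, $a\to a'$ and $b\to b'$, then $a'\uparrow b'$.
4. Along $\to$, the labels $\#,0,1$ can be followed only by $0,1,\square$. The label $\square$ can be followed only by $\square,\mathsf{first}$. The labels $\mathsf{first},\mathsf{work}$ can be followed only by $\mathsf{work},\#$.

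All four are universal. By rule 1, the relations $\to$ and $\uparrow$ are partial injections and every variable is in at most two cells, so $D$ exists. Call a legal table *complete* if it has an origin lying on a $\to$-cycle, and every cell of this cycle has rows of all kinds with its label.

**Claim.** *An incomplete legal table is satisfiable. A complete one is satisfiable if and only if the relations $\Delta_\lambda$ of the cells on the cycle can be satisfied simultaneously.*

Suppose that the table is incomplete. Start by making all $t$-variables true, which satisfies all tests. If there is no origin, or the origin has no link, make all $r$-variables false. If it has no stop, make them all true.

Otherwise, follow $\to$ from the origin for as long as the cells have links. If this path does not return to the origin, make $r'$ true at the cells of the path and all other $r$-variables false. This satisfies the links and the stop.

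In the remaining case the path closes into a cycle, and some cell $c$ on it lacks the test for some $\alpha$. Give the data of $c$ the value $\alpha$, and change $t'$ to false at $c$ only. All tests present are still satisfied. Make $r'$ true at the cells that come strictly before $c$ when the cycle is read from the origin, and make all other $r$-variables false. The link of $c$ holds through $\neg t'$, and the other links and the stop hold as well.

Now suppose that the table is complete, and consider a satisfying assignment. If $t'$ were true all around the cycle, the links would make every $r'$ on it true, contradicting the stop. So $t'$ is false at some cell. The test for the actual data $\alpha$ of that cell forces both $\alpha\in\Delta_\lambda$ and $\neg t$. Hence $t'$ is false at the preceding cell. Going around the cycle, all the relations hold.

Conversely, suppose that they hold. Make the $t$-variables false on the cycle and true elsewhere, and make all $r$-variables false. This satisfies every row, which proves the claim.

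In a complete table, let $c_0,c_1,\dots$ be the cycle, starting at the origin. By rule 4 its labels spell $\#w\square^s\,\mathsf{first}\,\mathsf{work}^{m-1}$ for some $s,m\ge1$. Put $p=1+|w|+s$. Rules 2 and 3 give $c_j\uparrow c_{j+p}$ for all $j$, with indices modulo $p+m$.

The first $p$ cells ignore the data in their left and down ports, and supply the initial queue and state. Each later cell performs one step on the symbol appended $p$ cells earlier. So the table is satisfiable exactly when $(w,s,m)$ is a positive instance of Run.

Completeness is checked in polynomial time, and incomplete tables are mapped to a fixed positive instance. Conversely, from $(w,s,m)$ one builds this cycle with fresh variables for its ports, which gives a complete legal table. ∎

Lemmas 3 and 4 prove Theorem 1, and all the constructions are effective.

*Proof of Corollary 1.* If $\mathrm P\ne\mathrm{NP}$, some language in NP is neither in P nor NP-complete [8]. Apply Theorem 1 to it.

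For undecidability, take a Turing machine $E$. Let $L_E$ consist of one fixed satisfiable formula and all satisfiable formulas $F$ such that $E$ does not halt on the empty input within $|F|$ steps. This language is finite if $E$ halts, and NP-complete otherwise. The corresponding query is therefore in P exactly when $E$ halts. ∎

## C Proof of Theorem 2

By Lemma 2, it suffices to find, for every $k\ge1$, a class over which the graph queries with at most $k$ vertices are in P while $Q^1_{K_{k+1}}$ is NP-hard. PartialAllPos and PartialAllNeg are negation-free and have one sign atom each, so $k=1$ suffices for them.

**The class.** Consider CNF formulas whose clauses are non-tautological, have at most three literals, and carry colors $0,\dots,k$. Call such a formula *fragile* if deleting the clauses of any one color leaves connected components with at most $3(k+1)$ variables.

Satisfiability of fragile formulas is NP-hard. Start from a formula with at most three literals per clause and three occurrences per variable, for which satisfiability is NP-hard [12]. For each occurrence of a variable $v=v_0$, introduce fresh variables $v_1,\dots,v_{k+1}$. Express $v_j\leftrightarrow v_{j+1}$ by two clauses of color $j$, and use $v_{k+1}$ in the original clause, which gets color 0. Deleting any color cuts all these chains.

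For a fragile formula $F$ with $m$ clauses, define a model whose features are the variables of $F$ and some *control features*. These are selectors $s_0,\dots,s_k$ and an address of $\lceil\log_2m\rceil$ bits. An instance is negative exactly in two cases:

- At least two selectors are 1.
- Exactly one selector $s_j$ is 1, and the address names a clause of color $j$ that the instance falsifies.

Reading all control features and then, where needed, the addressed clause gives an ordered decision tree of size $O_k(m)$. The formula can be read off this tree. Let $\mathcal C_k$ be the class of these trees.

**Small graphs are easy.** Let $|V(H)|\le k$. Enumerate the polynomially many values of the cubes $u_j$ on the control features, keeping those that satisfy the meeting conditions there. It remains to choose, for each variable of $F$, its values in the cubes $u_j$. The meeting conditions constrain each variable separately.

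For $Q_H^0$, discard a choice if it allows a control setting on which the model is constantly 1. Every addressed clause must have all its literals set to false. This again constrains variables separately.

For $Q_H^1$, discard a choice if some cube allows two selectors to be 1 together. Each remaining cube addresses clauses of at most one color, and must set a literal of each such clause to true. At most $k$ of the $k+1$ colors are involved. By fragility, the constraints split into independent problems of constant size.

**The complete graph is hard.** Let $H$ be complete on $\{0,\dots,k\}$. Let $y_j$ be 0 on all control features, and let $z_j$ be 1 on $s_j$ and on the address. Leave all other values undefined.

A positive cube that meets $y_j$ and $z_j$ sets a literal of every clause of color $j$ to true. By the Helly property, a solution of $Q^1_H$ thus yields an assignment satisfying $F$. Conversely, given such an assignment, let $u_j$ follow it on the variables, be undefined on $s_j$ and the address, and be 0 on the other selectors. These cubes solve $Q_H^1$. ∎

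## D Proof of Theorem 3

For a fixed query there are boundedly many uniform cubes. The profile can therefore be computed in linear time, which settles the coarse case.

For the rest, fix a profile $\pi$ with type set $\Sigma$. Let $k$ be as in Lemma 1, and put $q=k+3^{|\Sigma|}$. For patterns $K$ and $K'$, write $K\Rightarrow K'$ if every input with profile $\pi$ that realizes $K$ also realizes $K'$.

### D.1 Models that realize few patterns

Let $u_1,\dots,u_r$, with $0\le r\le k$, be cubes that have signs in some input with profile $\pi$. Their *nerve* $N$ is the pattern on $\{1,\dots,r\}$ that records their signs, all pairs that meet, and, as targets, all uniform cubes that each of them meets. We write $N[J]$ for its restriction to a set $J$ of vertices.

The *members* are the entries of the list consisting of $u_1,\dots,u_r$ and all uniform cubes that have a sign. There are at most $q$ members, and members of opposite signs are disjoint.

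Now discard the model. Keep one feature $i$ for each occurring value of $(\text{type of }i,\ u_1[i],\dots,u_r[i])$, and replace it by a *group* of $R\ge2kq+3$ copies. These at most $|\Sigma|3^kR$ features form the *frame*. We regard the $u_j$ and all uniform cubes as cubes over the frame, and call them *basic*. Meeting and containment among basic cubes are unchanged. Moreover,
$$\text{two basic cubes at Hamming distance at most } 2kq \text{ meet.}\tag{3}$$

A point of a basic cube $Y$ is *generic* if it is non-constant on every group where $Y$ is undefined. A basic cube that contains a generic point of $Y$ contains all of $Y$. If $Y$ is not a point, it has at least $2^{R-1}-2$ generic points of each parity.

The *default label* of a frame point is the sign of a member containing it, if there is one, and its parity otherwise. An *extension* is a model $f(a,x)$, where $a$ is a frame point and $x$ assigns values to any further features, each with a type in $\Sigma$. We require $f(a,x)$ to be the default label of $a$, except at a set of *special* points $a$. Each special point must lie in some $u_j$, lie in no uniform member, and have parity opposite to the sign of $u_j$. The types determine the parameters, so an extension is an input.

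**Lemma 5.** *Every extension has profile $\pi$.*

*Proof.* A uniform cube with a sign in $\pi$ is a member without special points, so it keeps its sign. A uniform cube that is mixed in $\pi$ is not a point and lies inside no member. Its generic points therefore lie in no member. They include both parities, so the cube remains mixed. ∎

Suppose that an extension realizes a pattern $K$ with at most $k$ vertices. Let $w_j$ be the frame part of the cube assigned to vertex $j$. Call $j$ *inner* if $w_j$ lies inside a member with the sign of $j$, and choose such a member $g(j)$. Let $J$ be the set of indices $i$ for which $u_i$ is chosen.

**Lemma 6.** $N[J]\Rightarrow K$.

*Proof.* We treat each component of $K$ separately. Its vertices have a common sign $\varepsilon$. Call a point of some $w_j$ in the component *stray* if it lies in no member of sign $\varepsilon$. The extension takes the value $\varepsilon$ over a stray point, so that point either lies in no member or is special. In both cases its parity is $\varepsilon$.

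*If $j$ is not inner, then $w_j$ has a stray point.* Otherwise take a minimal cover of $w_j$ by members of sign $\varepsilon$. Choose a member $Y$ of the cover and a point $a$ of $w_j$ covered only by $Y$. Since $Y$ does not contain $w_j$, some feature is defined in $Y$ and undefined in $w_j$. Flipping it in $a$ gives a point of another member $Y'$ of the cover. As $a\notin Y'$, the cubes $Y$ and $Y'$ give opposite values to this feature. They are disjoint and at distance one, contradicting (3).

*If $j$ is not inner, then $w_j$ has dimension at most $q$.* Let $a$ be a stray point of $w_j$. By parity, its neighbors in $w_j$ are not stray. No member of sign $\varepsilon$ contains two of them, since it would then contain $a$. So there are at most $q$ neighbors.

Now take any input with profile $\pi$ in which cubes $u'_i$, for $i\in J$, realize $N[J]$.

*Case 1: the component has an inner vertex.* For each other vertex $j$, put $g(j)=g(j')$, where $j'$ is a nearest inner vertex. By the dimension bound, every point of $w_j$ is within distance $kq$ of $g(j)$. By (3), the members $g(j)$ and $g(l)$ meet whenever $j$ and $l$ are adjacent, and $g(j)$ meets every target of $j$.

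Assign to $j$ the cube $u'_i$ if $g(j)$ is the member $u_i$, and the corresponding uniform cube otherwise. The nerve records every meeting that involves some $u_i$, and meetings between uniform cubes depend only on $\Sigma$. So this assignment realizes the component.

*Case 2: the component has no inner vertex.* The union of its cubes $w_j$ has diameter at most $kq$. By (3), the targets of its vertices meet pairwise. Their intersection $Y$ is a uniform cube, which is the whole space if there are no targets.

We show that $Y$ does not have sign $1-\varepsilon$. If the union meets a member of sign $\varepsilon$, then that member meets every target by (3), and so meets $Y$ by the Helly property. Otherwise all points of the union are stray and have equal parity. Then every $w_j$ is a single point, and by connectivity they are all the same point $a\in Y$. The extension takes the value $\varepsilon$ over $a$, which is impossible inside a uniform member of sign $1-\varepsilon$.

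Thus $Y$ has a point labeled $\varepsilon$ in every input with profile $\pi$. Assigning this point to all vertices realizes the component. ∎

### D.2 Hardness

Suppose that $\varphi$ is not constant on the inputs with profile $\pi$.

**Choosing the nerve.** Let $\mathcal N$ be the set of nerves, with at most $k$ vertices, whose realization implies $\varphi$ on inputs with profile $\pi$. This set is finite. By Lemma 1, every input with profile $\pi$ that satisfies $\varphi$ realizes an element of it, namely the nerve of a realization of one of the patterns of $\varphi$.

Choose $N\in\mathcal N$ whose set of realizing inputs with profile $\pi$ is maximal under inclusion. Among the nerves with this same set, take one with the fewest vertices, say $r$. Then $r\ge1$, since $\varphi$ is not constant, and:

- **(a)** If $N'\in\mathcal N$ and $N\Rightarrow N'$, then $N'\Rightarrow N$.
- **(b)** If $N[J]\Rightarrow N$, then $J=\{1,\dots,r\}$.

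Take cubes $u_1,\dots,u_r$ with nerve $N$. As long as some undefined feature of some $u_j$ can be given a value while keeping a realization of $N$, do so. Shrinking creates no new meeting, so the nerve is still $N$. We obtain:

- **(c)** Giving a value to an undefined feature of any $u_j$ destroys a meeting required by $N$.

Property (c) concerns one feature at a time, so it also holds over the frame.

No $u_j$ lies inside another member. Otherwise the cube realizing that member could serve for $j$, contradicting (b). No $u_j$ is a point either. Otherwise $j$ would be isolated in $N$, and the intersection of its targets would be a uniform cube having a point with the sign of $j$. The profile alone would then guarantee a cube for $j$, again contradicting (b). In particular, $u_1$ is not uniform.

**Claim.** *There are cubes $u_j$ and $u_l$ that meet, possibly with $j=l$, and features $i_0,i_1$ of the same type $c$, such that $u_j[i_0]=0$ and $u_l[i_1]=1$.*

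If $u_1$ takes both values 0 and 1 within one type, put $j=l=1$. Otherwise there are features $i,i'$ of one type with $u_1[i]=b\in\{0,1\}$ and $u_1[i']=\bot$. No target of vertex 1 has value $1-b$ on this type. By (c), setting $u_1[i']=b$ must therefore destroy a meeting with another cube of the family, and that cube has value $1-b$ at $i'$. This proves the claim.

**The reduction.** We reduce from the following NP-complete problem [9]: given $m$ sets of at most three elements, color the elements with 0 and 1 so that every set receives both colors.

Build the frame with $R=2kq+3+\lceil\log_2m\rceil$, and add one feature of type $c$ for each element. Let $\varepsilon$ be the common sign of $u_j$ and $u_l$. For each given set $S$, choose a generic point $a_S^0$ of $u_j$ and a generic point $a^1_S$ of $u_l$. Choose these $2m$ points distinct and of parity $1-\varepsilon$. Each lies in exactly one member. Declare them special, and put
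$$f(a_S^b,x)=\varepsilon\iff x[v]=b\text{ for some }v\in S.$$
The frame has $O(\log m)$ features. Reading all of them, and then at most three others, gives an ordered decision tree for $f$ that is computable in polynomial time. By Lemma 5, it has profile $\pi$.

Suppose that $\chi$ is a valid coloring. Extend every $u_i$ to the feature $v$ by the value $u_i[i_{\chi(v)}]$. Each new feature copies an old one of the same type, so all required meetings persist. The only cube of the family containing $a^0_S$ is $u_j$, and it now has value 0 on some element of $S$. The same holds for $a^1_S$, the cube $u_l$ and the value 1. Thus all the extended cubes have their required signs. So $f$ realizes $N$ and satisfies $\varphi$.

Conversely, suppose that $f$ satisfies $\varphi$. Then it realizes some $N'\in\mathcal N$. Lemma 6 gives $N\Rightarrow N'$, so by (a) there is a realization $v_1,\dots,v_r$ of $N$ in $f$.

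Apply Lemma 6 to this realization. By (b), all $r$ cubes $u_i$ are chosen. Hence every vertex is inner, and $g$ induces a permutation of the vertices. This permutation preserves signs, edges and targets. Since $N$ is finite, it is an automorphism of $N$. After renumbering the $v_i$, the frame part of each $v_i$ lies inside $u_i$.

This frame part equals $u_i$. Otherwise we could copy one additional value from $v_i$ into $u_i$ without destroying any required meeting, contradicting (c).

Let $(a,x)$ be a common point of $v_j$ and $v_l$. For every $S$, the point $(a_S^0,x)$ lies in $v_j$ and the point $(a_S^1,x)$ lies in $v_l$. Both are labeled $\varepsilon$, so $x$ gives both colors to $S$. This proves NP-hardness over ordered decision trees, and hence NP-completeness over every standard class.

### D.3 Decidability

Suppose again that $\varphi$ is not constant on a profile $\pi$. Use the construction of Section D.1 with $R=2kq+3$, no further features and no special points.

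Starting from a realization of one of the patterns of $\varphi$, we obtain an input with profile $\pi$ that satisfies $\varphi$. Starting from the empty family, we obtain an input with profile $\pi$ that does not. Indeed, by Lemma 6, any pattern of $\varphi$ realized there would be realized in every input with profile $\pi$.

Both inputs have dimension at most $|\Sigma|3^k(2kq+3)$, where $|\Sigma|\le3^\ell$. This bound is computable from $\varphi$. Coarseness can therefore be decided by comparing the profiles and answers of all inputs up to that dimension. ∎
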